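# EXPLICIT APPROXIMATION AND ALMOST EVERYWHERE SENSITIVITIES OF ALL ORDERS FOR MIXED-CONSTRAINED ELLIPTIC CONTROL PROBLEMS WITH A SWITCHING FUNCTION OF FINITE ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semilinear elliptic optimal control problem with one pointwise control or mixed control-state constraint is considered. The data are smooth and depend on $m$ real parameters. At a reference solution we assume a second-order sufficient condition, and that the switching function has no zero on the boundary and no zero of infinite order. The last requirement is automatic for analytic data if the state enters the constraint with a constant coefficient. The active set may be singular and may change its topology. We prove that, for parameters near the reference value and for every $k$, the solution is approximated with error $O(n^{-k})$, uniformly in space and parameter, by $n$ semialgebraic formulas whose complexity is independent of $n$. It follows that all smooth integral quantities of interest have Taylor expansions of every order outside a set of parameters of Hausdorff dimension at most $m-1$. This bound is sharp. Outside that set, adjoint updates of arbitrary order in $L^\infty$ are obtained.

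*2020 Mathematics Subject Classification.* 49K40; 49K20; 90C31; 14P10.

*Key words and phrases.* Optimal control, mixed constraints, higher-order sensitivity, multiparametric programming, semialgebraic approximation.

## 1 Introduction

The subject of this paper is the dependence on a parameter $\theta\in\mathbb R^m$ of the solutions of

$$
\begin{aligned}
&\text{Minimize}\quad \tfrac12\|y-y_d(\theta)\|_{L^2(\Omega)}^2+\tfrac{\gamma(\theta)}2\|u-u_d(\theta)\|_{L^2(\Omega)}^2\\
&\text{s.t.}\quad -\Delta y+d(x,y,\theta)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma,\\
&\text{and}\quad u+b(\theta)\,y-c(\theta)\ge0\ \text{ in }\Omega .
\end{aligned}\tag{$\mathbf P(\theta)$}
$$

The choice $b=0$ gives a control constraint. A large constant $b$ gives the Lavrentiev regularization of a state constraint.

Griesse and Wachsmuth [10] proved that local solutions are Bouligand differentiable in $\theta$. They also constructed an adjoint update which recovers the control up to $o(|\theta-\theta_0|)$ in $L^\infty$. The purpose of such an update is to replace repeated optimization by a formula, and we ask how accurate such formulas can be. The difficulty lies in the active set. Its boundary may be singular, its components may appear and merge as $\theta$ varies, and each such event acts back on the whole solution.

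Under assumptions (A1)–(A4) below, the following holds on a cube $\Theta$ around the reference parameter $\theta_0$.

1. For every $k$, the state, control, adjoint state and multiplier are approximated uniformly on $\bar\Omega\times\Theta$, with error $O(n^{-k})$, by $n$ semialgebraic pieces of complexity independent of $n$ (Theorem 4.1).
2. For every $k$, the solutions at $n$ suitable parameters suffice to interpolate all smooth integral quantities of interest on $\Theta$ with error $O(n^{-k})$ (Theorem 5.1).
3. Outside one set of Hausdorff dimension at most $m-1$, all these quantities have Taylor expansions of every order (Theorem 5.2). At the same parameters, an adjoint update attains any prescribed order in $L^\infty$ (Theorem 5.3).

For linear-quadratic problems with analytic data and $b$ independent of $x$, only (A1) and the boundary condition (A3) have to be checked, and the results are global in $\theta$ (Remark 5.4).

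We compare this with earlier work. For partial differential equations with pointwise inequality constraints, the general sensitivity results known to us are of first order [7, 9, 10, 16]. On a uniform grid of $n$ reference parameters, even a quadratic remainder would give only the error $n^{-2/m}$. Without inequality constraints, the solution can depend analytically on the parameters [14]. Other smoothness results concern regular switching geometry, such as nontangential junctions for ordinary differential equations [17] or regular points of a free boundary [13].

In finite dimensions, multiparametric programming provides explicit solutions on finitely many regions [4], and algebraic methods apply to polynomial problems [8]. A recent version for ordinary differential equations is [15]. The number of regions may grow exponentially with the number of constraints, so these results give no bound for $(\mathbf P(\theta))$. Theorem 4.1 shows that, for every $\eta>0$, only $O(\varepsilon^{-\eta})$ regions are needed at accuracy $\varepsilon$.

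Several ideas are borrowed. Measuring a nonsmooth function by its semialgebraic approximations is due to Yomdin [20, 21]. Section 3 uses devices from the proof of the Yomdin–Gromov parametrization lemma; see [5] for much finer versions of that lemma. The separation of smooth and oscillatory components in Section 4 is familiar from multigrid methods [11]. The gain of a power in a linearization error under a measure condition comes from the analysis of semismooth Newton methods [19]. The main new step is Proposition 4.4, which gains a fixed power of accuracy at the price of an arbitrarily small power in the number of regions.

Section 2 treats the optimality system and its switching function. Section 3 develops a calculus of semialgebraic approximation, which is applied to the optimality system in Section 4. Interpolation, expansions and updates follow in Section 5. Section 6 contains an example on sharpness.

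**Definition 1.1.** *A set $X\subset[-D,D]^n$ is $D$-simple if it is a Boolean combination of at most $D$ sets $\{P\ge0\}$, where the $P$ are real polynomials of degree at most $D$. A function is $D$-simple if its graph is.*

*A family $\mathcal F$ of real functions on subsets of $\mathbb R^n$ is tame if for every $\eta>0$ there is $D$ with the following property. For all $v\in\mathcal F$ and $\varepsilon\in(0,1]$ there are at most $D\varepsilon^{-\eta}$ $D$-simple functions $\pi_i$, called pieces, whose domains are disjoint and cover the domain of $v$, such that $|v-\pi_i|\le\varepsilon$ wherever both are defined.*

The definition also applies to single functions, and componentwise to vector-valued ones. Differentiability does not imply tameness. For example, $t^3\sin(1/t)$ has about $\varepsilon^{-1/3}$ oscillations of height $\varepsilon$ on $(0,1)$, whereas a $D$-simple piece has boundedly many.

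We write $t^+=\max\{0,t\}$ and $Y=H^2(\Omega)\cap H_0^1(\Omega)$. The operator $S:L^2(\Omega)\to Y$ is the inverse of $-\Delta$.

**Standing Assumptions.** The domain $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, is bounded and connected, with $C^\infty$ boundary $\Gamma$.

- **(A1)** The data $y_d,u_d,b,c,\gamma,d$ are $C^\infty$ in $x\in\bar\Omega$, $y\in\mathbb R$ and $\theta$ near $\theta_0$, with $\gamma$ depending on $\theta$ only. Moreover, $\gamma>0$, $b\ge0$ and $d_y\ge0$.
- **(A2)** The pair $(y_0,u_0)$ is a local solution of $(\mathbf P(\theta_0))$ with adjoint state $p_0$ and multiplier $\mu_0$. There are $\alpha,\tau>0$ such that
$$\int_\Omega(1+d_{yy}\,p_0)\,y^2+\gamma u^2\,dx\ge\alpha\|u\|_{L^2}^2$$
whenever $y\in Y$, $-\Delta y+d_yy=u$, and $u+by=0$ on $\{\mu_0>\tau\}$. The coefficients are evaluated at $(y_0,\theta_0)$.
- **(A3)** $c(\theta_0)\neq u_d(\theta_0)$ at every point of $\Gamma$.
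- **(A4)** The switching function $\phi_0=\gamma(c-by_0-u_d)-p_0$ has no zero of infinite order. That is, there is no $\xi\in\Omega$ such that $\phi_0(x)=O(|x-\xi|^n)$ for all $n$.

Assumption (A2) is the second-order condition of [10], and (A3) says that $\phi_0\ne0$ on $\Gamma$. Assumption (A4) permits degenerate zeros of any finite order. It is verified for analytic data and constant $b$ in Proposition 2.3.

**Preliminary results.** We use the following case of [10, Proposition 2.1, Theorems 4.2 and 4.3]. The Slater condition required there holds with a large constant control. The separation condition is void for one constraint, and the regularity condition follows from $b\ge0$.

**Theorem 1.2.** *Under (A1) and (A2), there are a closed cube $\Theta$ centered at $\theta_0$ and a Lipschitz map*
$$\Theta\ni\theta\mapsto w[\theta]=(y,u,p,\mu)[\theta]\in Y\times L^\infty(\Omega)\times Y\times L^\infty(\Omega)$$
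*through the reference solution. It consists of local solutions of $(\mathbf P(\theta))$ with their adjoint states and multipliers, and it is the locally unique solution of the optimality system.*

The cube $\Theta$ will be shrunk finitely many times.

## 2 Optimality Conditions and Switching Function

Put $z=(y,p)$ and $\Phi(x,z,\theta)=\gamma(c-by-u_d)-p$, and let $\phi[\theta]=\Phi(\cdot,z[\theta],\theta)$. The optimality system [10, (2.2)] consists of the formulas

$$\mu=\phi^+,\qquad u=u_d+\gamma^{-1}(p+\phi^+)\tag{2.1}$$

and the equation

$$-\Delta z=f(z,\theta):=g(x,z,\theta)+e(x,\theta)\,\Phi(x,z,\theta)^+,\qquad z\in Y^2.\tag{2.2}$$

Here $g=(u_d+p/\gamma-d,\ y_d-y-d_yp)$ and $e=(1/\gamma,b)$. By elliptic regularity, $z[\theta]$ is bounded in $C^{1,1/2}(\bar\Omega)^2$.

We need a bound on the set where $\phi[\theta]$ is small. Such bounds are often imposed as assumptions, see for instance [18]. We derive one from (A4) by polynomial approximation, as in the theory of nodal sets [12].

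**Lemma 2.1.** *Let $n\ge1$, $r_1\le1$, $B_{r_1}(\xi)\subset\Omega$ and $\theta\in\Theta$. Let $H\ge1$, put $\rho=r_1H^{-1/(n+1/2)}$, and let $0\le r\le\rho$. Suppose that $|\phi[\theta](x)|\le H(|x-\xi|+r)^n$ on $B_{r_1}(\xi)$. Then for each $v\in\{y[\theta],p[\theta],\phi[\theta]\}$ there is a polynomial $P$ of degree at most $n$ with*
$$|v-P|\le CH(|x-\xi|+r)^{n+1/2}\quad\text{on }B_\rho(\xi).$$
*The constant $C$ is independent of $\xi,\theta,H,r$.*

*Proof.* Put $\bar z(x)=z[\theta](\xi+\rho x)$ and $\langle x\rangle=|x|+r/\rho$. Since $H\rho^{n+2}\le1$, we have
$$-\Delta\bar z=\bar g(x,\bar z)+O(\langle x\rangle^n)\quad\text{in }B_1,$$
where $\bar g=\rho^2g(\xi+\rho x,\cdot,\theta)$ has locally uniformly bounded derivatives.

For $j=1,\dots,n$ we construct polynomials $P_j$ of degree at most $j$, with bounded coefficients, such that $|\bar z-P_j|\le C\langle x\rangle^{j+1/2}$. The $C^{1,1/2}$ bound gives $P_1$. Given $P_j$, choose a polynomial $T$ of degree at most $j+1$, with bounded coefficients, such that $-\Delta T$ is the Taylor polynomial of degree $j-1$ of $\bar g(x,P_j(x))$. Then $|\Delta(\bar z-T)|\le C\langle x\rangle^{j-1/2}$, and Theorem A.2 gives $P_{j+1}$.

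For $\phi$, take the Taylor polynomial of $\Phi(\xi+\rho x,P_n(x),\theta)$. Scaling back proves the claim. ☐

**Proposition 2.2.** *After shrinking $\Theta$, there are $\kappa\in(0,1]$ and $C$ such that*
$$|\{x\in\Omega:|\phi[\theta](x)|\le\varepsilon\}|\le C\varepsilon^\kappa\qquad\text{for all }\theta\in\Theta,\ \varepsilon>0.\tag{2.3}$$

*Proof.* By (A3) and compactness, it suffices to work near a point $x_0\in\Omega$. Choose $r_1\le1$ with $B_{2r_1}(x_0)\subset\Omega$. By (A4), there is $n\geq1$ with $\limsup_{r\to0}r^{-n}\sup_{B_r(x_0)}|\phi_0|>0$. For $(\xi,\theta)$ near $(x_0,\theta_0)$, put
$$\nu(r)=\sup_{B_r(\xi)}|\phi[\theta]|,\qquad H(r)=r^{-n-1/4}\nu(r).$$
Call $r$ a *record* if $H(r)\ge1$ and $H(r)=\max_{[r,r_1]}H$. If $r_2$ is small, Lemma 2.1 applies to every record $r\le r_2$ with $H=H(r)$. It gives a polynomial $P$ of degree at most $n$ with
$$\sup_{B_r(\xi)}|\phi[\theta]-P|\le Cr^{1/4}\nu(r).$$

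There is $c_0\in(0,1)$, depending only on $n$ and $N$, with two properties. First, $\sup_{B_{\lambda r}}|P|\ge c_0\lambda^n\sup_{B_r}|P|$ for $0<\lambda\le1$. Second, $|P|\ge\frac23\sup_{B_r}|P|$ on some ball of radius $c_0r$ in $B_r$. Fix $\lambda=(c_0/2)^4$ and reduce $r_2$ so that $Cr_2^{1/4}\le c_0\lambda^n/4$. Then every record $r\le r_2$ satisfies

$$H(\lambda r)\ge H(r),\qquad |\phi[\theta]|\ge r^{n+1}/4\ \text{ on a ball of radius }c_0r\text{ in }B_r(\xi).\tag{2.4}$$

By the choice of $n$, there is $t_0<r_2$ with $H(t_0)>\max\{1,r_2^{-n-1/4}\sup_{\Omega\times\Theta}|\phi|\}$ at $(x_0,\theta_0)$. This inequality persists for nearby $(\xi,\theta)$. For $t\le t_0$, the smallest maximizer $r$ of $H$ on $[t,r_1]$ is therefore a record below $r_2$. Minimality and (2.4) imply $t\le r<t/\lambda$.

Hence there are an integer $I$ and $c_1>0$ with the following property. If a sufficiently small cube of side $\ell$ near $x_0$ is divided into $I^N$ equal cubes, then $|\phi[\theta]|\ge c_1\ell^{n+1}$ on one of them. Apply this through $i$ generations, starting from a fixed cube around $x_0$. Within that cube, the set $\{|\phi[\theta]|<c_2I^{-i(n+1)}\}$ has measure at most $C(1-I^{-N})^i$, for some $c_2>0$. This proves (2.3). ☐

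**Proposition 2.3.** *Assume (A1)–(A3). Suppose that, at $\theta_0$, the coefficient $b$ is constant, $y_d,u_d,c$ are real analytic in $\Omega$, and $d$ is real analytic in $\Omega\times\mathbb R$. Then (A4) holds.*

*Proof.* Let $Z$ be the set of zeros of infinite order. The preceding local argument, applied at $x_0\notin Z$, shows that $\Omega\setminus Z$ is open. It is nonempty by (A3). Since $\Omega$ is connected, it remains to show that $Z$ is open.

Let $\xi\in Z$. Lemma 2.1 with $r=0$ and all $n$ shows that $z[\theta_0]$ has a formal Taylor series $\hat z=(\hat y,\hat p)$ at $\xi$. This series satisfies $\Phi(x,\hat z)=0$. Testing (2.2) with functions $\psi((x-\xi)/r)$, $\psi\in C_c^\infty(B_1)$, and comparing powers of $r$ gives $-\Delta\hat z=g(x,\hat z)$. Thus
$$\hat p=\gamma(c-u_d-b\hat y),\qquad \Delta\hat y=d(x,\hat y)+b\hat y-c.$$
The equation for $\hat p$ now becomes $\Psi(x,\hat y)=0$, where
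$$\Psi(x,y)=y-y_d+\gamma b(d+by-c)+\gamma d_y\,(c-u_d-by)-\gamma\Delta(c-u_d).$$

We have $\Psi_y=1+\gamma b^2+\gamma d_{yy}\,(c-u_d-by)$. If $b>0$, this is nonzero at $y=(c-u_d)/b$. If $b=0$, then $\Psi_y(\xi,\cdot)\equiv0$ would make $d_{yy}(\xi,\cdot)$ a nonzero constant, contrary to $d_y\ge0$. So the analytic function $\Psi(\xi,\cdot)$ is not constant.

By Weierstrass preparation, $\Psi(x,y)=0$ has only finitely many formal solutions with constant term $y_0(\xi)$. Artin's theorem [2] states that a formal solution of an analytic equation agrees to any prescribed order with a convergent solution. Hence $\hat y$ converges, and $\hat z$ solves the differential equation in (2.2) near $\xi$.

The difference $v=z[\theta_0]-\hat z$ satisfies $|\Delta v|\le C|v|$ and vanishes to infinite order at $\xi$. By strong unique continuation [1], it vanishes near $\xi$. So does $\phi_0$. ☐

We now linearize (2.2). With derivatives taken at $z[\theta]$, put
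$$V_\theta=g_z+1_{\{\phi[\theta]>0\}}\,e\,\Phi_z,\qquad L_\theta=-\Delta-V_\theta:Y^2\to L^2(\Omega)^2 .$$

**Lemma 2.4.** *After shrinking $\Theta$, the operators $L_\theta$ have uniformly bounded inverses.*

*Proof.* Let $L_{\theta_0}(y,p)=0$. Put $\mu=-1_{\{\phi_0>0\}}(\gamma by+p)$ and $u=(p+\mu)/\gamma$. Then $u+by=0$ on $\{\mu_0>0\}$, and
$$-\Delta y+d_yy=u,\qquad-\Delta p+d_yp=-(1+d_{yy}p_0)y+b\mu .$$
Testing these equations with $p$ and $y$, respectively, gives
$$\int_\Omega(1+d_{yy}p_0)y^2+\gamma u^2\,dx=\int_\Omega\mu(u+by)\,dx=0.$$
By (A2), $u=y=0$. Then $\mu=-p$ and $-\Delta p+(d_y+b)p=0$, so $p=0$. Being Fredholm of index zero, $L_{\theta_0}$ is invertible.

By (2.3), $V_\theta\to V_{\theta_0}$ in $L^2$ as $\theta\to\theta_0$. Since $Y\hookrightarrow L^\infty(\Omega)$, we obtain $L_\theta\to L_{\theta_0}$ in operator norm. ☐

## 3 Properties of Tame Functions

The facts from semialgebraic geometry that we use are listed in Theorem A.1. From now on, *simple* means $D'$-simple for a constant $D'$ that depends only on quantities already fixed. It never depends on the accuracy, on the number of functions, or on the member of a family. All families have uniformly bounded domains. An error $C\varepsilon$ is as good as $\varepsilon$, since we may replace $\varepsilon$ by $\varepsilon/C$.

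Fix an integer $r\ge1$. A function of one variable is *regular* at $t$ if it is defined and $C^{r+1}$ near $t$, and the signs of its derivatives of orders $r$ and $r+1$ are constant near $t$. A semialgebraic function is regular at all but finitely many points of its domain.

**Lemma 3.1.** *Let $v$ be regular on a bounded open interval $I$, with $|v|\le1$.*

*(i) We have $|v^{(r)}(t)|\le C_r\operatorname{dist}(t,\partial I)^{-r}$.*

*(ii) Let $I=(0,1)$ and $0<\varepsilon\le1/4$. There is a partition of $I$ into $O(\varepsilon^{-2/r})$ intervals, independent of $v$, such that Lagrange interpolation at $r$ equidistant interior nodes of each interval has $L^1$ error $O(\varepsilon)$. If $|v'|\le1$, the uniform error is also $O(\varepsilon)$.*

*Proof.* The function $|v^{(r)}|$ is monotone, so it is at least $|v^{(r)}(t)|$ on one side of $t$. Take an $r$-th difference on that side with step $\operatorname{dist}(t,\partial I)/(r+1)$. Its modulus is at most $2^r$, which proves (i).

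For (ii), use two end intervals of length $\varepsilon$. Divide the rest into $O(\varepsilon^{-1/r}|\log\varepsilon|)$ intervals $J$ with $|J|\le\varepsilon^{1/r}\operatorname{dist}(J,\partial I)$. On these the error is $O(\varepsilon)$ by (i). On the end intervals it is $O(1)$, and $O(\varepsilon)$ if $|v'|\le1$. ☐

A *$D$-scheme* $\mathcal I$ on a set $X$ consists of a finite partition of $X$ into $D$-simple *cells*. Each cell carries at most $D$ *nodes* $\xi_\alpha$, which belong to that cell, and corresponding $D$-simple *weights* $\pi_\alpha$. On the cell we put
$$\mathcal Iv=\sum_\alpha\pi_\alpha\,v(\xi_\alpha).$$
This operator is linear and has norm at most $D^2$ in the supremum norm. It also acts on functions with values in a normed space.

**Proposition 3.2.** *For each $n$ there is $A=A(n)\geq1$ with the following property. Given $D$ and $\eta>0$, there is $D'$ such that, for any $D$-simple functions $v_1,\dots,v_M$ on a set $X\subset\mathbb R^n$ and any $\varepsilon\in(0,1]$, there is a $D'$-scheme on $X$ with at most $D'M^A\varepsilon^{-\eta}$ cells and $|v_i-\mathcal Iv_i|\le\varepsilon$ for all $i$.*

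*Proof.* We use induction on $n$, the case $n=0$ being trivial. Write points as $(x',t)$, add the function $v_0=t$, and fix $r\ge4/\eta$. Let $X_{ij}$ be the set of points at which

- $v_i$ and $v_j$ are locally $C^{r+1}$ as functions of $t$,
- $|\partial_tv_j|\ge\max\{1,|\partial_tv_i|\}$, and
- $v_i$, expressed locally as a function of $v_j$ with $x'$ fixed, is regular.

These sets are simple. On each fibre $\{x'=\text{const}\}$, all but finitely many points lie in $\bigcap_iX_{ij}$ for some $j$, namely for an index maximizing $|\partial_tv_j|$.

Apply Theorem A.1(iii) to the sets $X_{ij}$. It divides $X$ into $O(M^{2A_0})$ simple graphs and bands. On a graph $t=\tau(x')$, we apply the induction hypothesis to the functions $v_i(x',\tau(x'))$.

A band has infinite fibres, so it is contained in $\bigcap_iX_{ij}$ for some $j$. Normalize $v_j$ affinely on each fibre to obtain a coordinate $\lambda(x',t)$ with range $(0,1)$. Denote its inverse by $t(x',\lambda)$. The functions $\bar v_i(x',\lambda)=v_i(x',t(x',\lambda))$ are simple, regular in $\lambda$, and satisfy $|\partial_\lambda\bar v_i|\le2D$. On each interval $J$ from Lemma 3.1(ii), with nodes $\lambda_k$ and Lagrange basis $\mathcal L_k$, we therefore have
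$$v_i(x',t)=\sum_{k=1}^r\mathcal L_k(\lambda(x',t))\,\bar v_i(x',\lambda_k)+O(\varepsilon).$$

For each $J$, apply the induction hypothesis with $\eta/2$ to the $rM$ functions $\bar v_i(\cdot,\lambda_k)$. A resulting cell $X'$, with nodes $\xi_\alpha$ and weights $\pi_\alpha$, yields the cell $\{x'\in X',\ \lambda\in J\}$. Its nodes are $(\xi_\alpha,t(\xi_\alpha,\lambda_k))$ and its weights are $\pi_\alpha\mathcal L_k(\lambda)$. The error is $O(\varepsilon)$, and the total number of cells is
$$O\big(M^{2A_0}\,\varepsilon^{-2/r}\,M^{A(n-1)}\varepsilon^{-\eta/2}\big).$$
So we can take $A(n)=2A_0+A(n-1)$. ☐

**Corollary 3.3.** *(i) Let $\mathcal F$ be tame, and fix $D$ and $\eta>0$. There is $D'$ such that any $M$ members of $\mathcal F$ defined on a $D$-simple set admit a common $D'$-scheme on that set with error at most $\varepsilon$ and at most $D'M^A\varepsilon^{-\eta}$ cells.*

*(ii) Suppose that for every $\eta>0$ there are a tame family $\mathcal G$ and a constant $C$ such that, for each $\varepsilon\in(0,1]$, each $v\in\mathcal F$ is within $\varepsilon$ of a sum of at most $C\varepsilon^{-\eta}$ members of $\mathcal G$. Then $\mathcal F$ is tame.*

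*Proof.* (i) Extend pieces by zero. Each function is then within $\varepsilon$ of a sum of $M_1=O(\varepsilon^{-\eta_1})$ simple functions, where $\eta_1$ is as small as we wish. Apply Proposition 3.2 to all $MM_1$ summands with accuracy $\varepsilon/M_1$, and use the boundedness of $\mathcal I$.

(ii) The case $\varepsilon=1$ shows that $\mathcal F$ is uniformly bounded. Approximate each summand with accuracy $\varepsilon^{1+\eta}$. Then $v$ is within $O(\varepsilon)$ of a sum $\tilde v$ of $M_1=O(\varepsilon^{-\eta_1})$ simple functions on a fixed cube, again with $\eta_1$ arbitrarily small. Apply Proposition 3.2 to them with accuracy $\varepsilon/M_1$. On each cell, $\mathcal I\tilde v$ becomes simple after truncation at the uniform bound of $\mathcal F$. ☐

**Proposition 3.4.** *The following families are tame. Here $v,v_1,\dots,v_k$ range over tame families, and integrands are assumed measurable.*

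*(a) Every bounded subset of $C^\infty$ on a closed cube.*

*(b) The functions $G(v_1,\dots,v_k)$, where $G$ ranges over a tame, uniformly Lipschitz family on a closed cube containing the values of $(v_1,\dots,v_k)$.*

*(c) The functions $v\circ\pi$, where the components of $\pi$ are $D$-simple for a fixed $D$.*

*(d) The functions $x'\mapsto\int_0^1v(x',t)\,dt$.*

*(e) The functions $\theta\mapsto\int_\Omega v(x,\theta)\,dx$.*

In particular, tameness is preserved by sums, products, smooth functions and positive parts.

*Proof.* For (a), use Taylor polynomials of high degree on a uniform grid. For (c), pull back the pieces. For (b), intersect the partitions for $v_1,\dots,v_k$, truncate the pieces to the cube, and pull back the pieces for $G$. The numbers of pieces multiply, so their exponents add.

For (d) and (e), Corollary 3.3(ii) reduces the claim to the family of $D$-simple integrands on a cube, with $D$ fixed.

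In (d), the non-regular points of $v(x',\cdot)$ are among boundedly many simple functions $0=\tau_0(x')\le\dots\le\tau_{D'}(x')=1$. Rescale each interval between them to $(0,1)$ and integrate the interpolant of Lemma 3.1(ii). This gives a sum of $O(\varepsilon^{-2/r})$ simple functions of $x'$, with error $O(\varepsilon)$. As $r$ is arbitrary, Corollary 3.3(ii) applies.

In (e), write $\Omega=\{\psi>0\}$ with $\psi$ smooth and $\nabla\psi\ne0$ on $\Gamma$. By (a)–(d), the integrals of $\min\{\varepsilon,\psi^+\}\,v$ over the cube form a tame family as $\varepsilon\in(0,1]$ and $v$ vary. They equal $\varepsilon\int_\Omega v\,dx+O(\varepsilon^2)$. Approximate them with accuracy $\varepsilon^2$, divide by $\varepsilon$, and truncate. ☐

## 4 Properties of the Nonlinear Optimality System

This section is devoted to the main result.

**Theorem 4.1.** *Under (A1)–(A4), there is a cube $\Theta$ centered at $\theta_0$ such that*
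$$(x,\theta)\mapsto(y,u,p,\mu)[\theta](x)$$
*is tame on $\bar\Omega\times\Theta$.*

Proposition 3.4 can be applied only a fixed number of times, whereas a fixed-point iteration needs more steps as the accuracy increases. We avoid this by splitting $S$ into a smoothing part and a local part of norm $O(h^2)$. A fixed number of local iterations then gives any prescribed power of $h$.

Let $\Gamma_\omega=\{x\in\bar\Omega:\operatorname{dist}(x,\Gamma)\le\omega\}$. By (A3), after shrinking $\Theta$ there is $\omega>0$ with $|\phi[\theta]|\ge\omega$ on $\Gamma_{4\omega}$ for all $\theta\in\Theta$. In that strip, $\Phi^+$ agrees near the solutions with the smooth function $1_{\{\phi_0>0\}}\Phi$. Using a cutoff in $x$, we absorb this term into $g$. We also cut off $g$ and $\Phi$ for large $|z|$. Thus, without changing $f$ near the solutions, we may assume that

$$f\text{ is bounded and globally Lipschitz},\qquad e=0\text{ on }\Gamma_{3\omega}.\tag{4.1}$$

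Put $F[\theta]=f(z[\theta],\theta)$. By elliptic regularity, $F[\theta]$ is bounded in $C^\infty(\Gamma_{2\omega})$, uniformly in $\theta$.

Choose $\zeta\in C_c^\infty(\Omega)$ with $\zeta=0$ on $\Gamma_{\omega/2}$ and $\zeta=1$ on $\Omega\setminus\Gamma_\omega$. Let $\varrho\in C_c^\infty(B_1)$ be radial with integral one, and define $\sigma\in C_c^\infty(B_1)$ by $\nabla\sigma=-x\varrho$. The dilations $\varrho_t=t^{-N}\varrho(\cdot/t)$ and $\sigma_t=t^{-N}\sigma(\cdot/t)$ satisfy $\partial_t\varrho_t=t\Delta\sigma_t$. For $0<h<\omega/2$, define

$$R_hv=(1-\zeta)v+\varrho_h*(\zeta v),\qquad T_hv(x)=h^2\int_0^1\!\!\int t\,\sigma(\xi)\,(\zeta v)(x-th\xi)\,d\xi\,dt.\tag{4.2}$$

Since $T_hv=\int_0^ht\,\sigma_t*(\zeta v)\,dt$, we have $-\Delta T_hv=v-R_hv$. Also, $T_hv$ vanishes near $\Gamma$. Therefore

$$S=SR_h+T_h,\qquad\|T_hv\|_{L^\infty}\le Ch^2\|v\|_{L^\infty}.\tag{4.3}$$

Functions depending on $h$ are called *$h$-smooth* if $|\partial_x^\alpha v|\le C_\alpha h^{-|\alpha|}$ for all $\alpha$, with uniform constants. For integers $K\ge1$ we use the weak norms
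$$\|v\|_{-K}=\sup\Big\{\int_\Omega v\cdot\psi\,dx:\ \|\psi\|_{H^K(\Omega)}\le1\Big\}.$$

**Lemma 4.2.** *Let $v$ be uniformly bounded on $\Omega$ and $h$-smooth on $\Gamma_\omega$. Then $R_hv$ and $SR_hv$ are $h$-smooth on $\bar\Omega$. For all $K$ and $\delta\in(0,1)$,*
$$\|R_hv\|_{L^2}\le C_{K,\delta}\,h^{-K}\|v\|_{-K}^{1-\delta}.$$

*Proof.* The first claim follows from (4.2) and the continuity of $S:H^n(\Omega)\to C^n(\bar\Omega)$. The adjoint of $R_h$ is bounded on $H^K(\Omega)$, uniformly in $h$. For $\bar v=R_hv$ and $n>K$, interpolation between $L^2$ and $H^n$ therefore gives
$$\|\bar v\|_{L^2}^2\le\|\bar v\|_{-K}\|\bar v\|_{H^K}\le C\|v\|_{-K}\,\|\bar v\|_{L^2}^{1-K/n}\,h^{-K}.$$
Choose $n$ with $n/(n+K)\ge1-\delta$. ☐

Let $X\subset\Theta$ be a cell of a $D$-scheme $\mathcal I$. For $\theta\in X$, consider the iteration

$$z^0=0,\qquad z^{i+1}=SR_h(\mathcal IF)[\theta]+T_hf(z^i,\theta).\tag{4.4}$$

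**Lemma 4.3.** *Fix $D$ and $i$. For small $h$, the following holds with constants independent of $h$, $X$, $\mathcal I$ and $\theta$.*

*(i) We have $\|z^{i+1}-z^i\|_{L^\infty}\le Ch^{2i}$ and*
$$\|z^i-z[\theta]\|_{L^\infty}\le C\|R_h(F-\mathcal IF)[\theta]\|_{L^2}+Ch^{2i}.$$

*(ii) The function $f(z^i,\theta)$ is $h$-smooth on $\Gamma_\omega$.*

*(iii) For every $\eta>0$ there is $D'$ such that, for all $\varepsilon\in(0,1]$, the functions $z^i$ and $f(z^i,\theta)$ are approximated on $\bar\Omega\times X$ with error $\varepsilon$ by at most $D'h^{-N}\varepsilon^{-\eta}$ $D'$-simple pieces.*

*Proof.* Assertion (i) follows by induction from (4.1), (4.3) and the identity $z=SR_hF+T_hf(z,\theta)$.

The first term in (4.4) equals $\sum_\alpha\pi_\alpha(\theta)a_\alpha(x)$, where $a_\alpha=SR_hF[\theta_\alpha]$ is $h$-smooth by Lemma 4.2. The kernel of $T_h$ is supported in $B_h$, and $f=g$ on $\Gamma_{3\omega}$. By induction, $z^i$ is $h$-smooth on $\Gamma_{2\omega-ih}$. This proves (ii).

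For (iii), extend the coefficients and the $a_\alpha$ to $\mathbb R^N$ by an extension operator that is continuous in every $C^n$. Then (4.4) defines $z^i$ on $\mathbb R^N$. We claim that, for each fixed $R$, the functions
$$[-R,R]^N\times X\ni(x,\theta)\mapsto z^i(x_0+hx,\theta)$$
form a tame family as $x_0\in\bar\Omega$, $h$, $X$ and $\mathcal I$ vary.

This follows by induction on $i$ from Proposition 3.4. The rescaled $a_\alpha$ are bounded in $C^\infty$, and the $\pi_\alpha$ are simple. The rescaled functions $f(z^i,\theta)$ and $\zeta f(z^i,\theta)$ are tame by (a), (b) and the induction hypothesis, used with $R+1$. In rescaled variables, the integral in (4.2) consists of the substitution $x\mapsto x-t\xi$, multiplication by $h^2t\sigma(\xi)$, and $N+1$ integrations over fixed intervals. This proves the claim, also for $f(z^i,\theta)$.

Finally, cover $\bar\Omega$ by $O(h^{-N})$ disjoint cubes of side $h$. Undoing the scaling changes neither the number nor the degrees of the defining polynomials. ☐

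The next proposition controls the smooth part of the solution.

**Proposition 4.4.** *For all $s\ge1$ and $\delta>0$ there are $D$ and $K$ with the following property. Every axis-parallel cube $Q\subset\Theta$ of side $\ell\le1$ carries a $D$-scheme $\mathcal I$ with at most $D\ell^{-\delta}$ cells such that*
$$\sup_{Q}\|F-\mathcal IF\|_{-K}\le D\ell^s .$$

*Proof.* For $s=1$, one cell and one node suffice, because $F$ is Lipschitz. We assume the assertion for some $s$ and all $\delta$, and prove it for $s+\kappa/8$, with $\kappa$ from (2.3). It suffices to treat small $\ell$.

Given $\delta$, take $D$, $K$ and $\mathcal I$ from the hypothesis with $\delta/2$. Let $A=A(m)$, and put
$$h=\ell^a,\qquad a=\min\Big\{\frac{\kappa}{16K},\frac{\delta}{20NA}\Big\}.$$
Fix a cell $X$ of $\mathcal I$. All constants below are independent of $Q$, $\ell$ and $X$.

*Step 1: Local approximation.* By Lemma 4.2,
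$$\|R_h(F-\mathcal IF)\|_{L^2}\le Ch^{-K}\ell^{s-\kappa/16}\le C\ell^{s-\kappa/8}.$$
Fix $i$ with $2ai\ge s+1$. For $\theta\in X$, put $\tilde z=z^{i+1}$, $\tilde F=f(z^i,\theta)$ and $v=z[\theta]-\tilde z\in Y^2$. Lemma 4.3(i) gives

$$\|v\|_{L^\infty}\le C\ell^{s-\kappa/8},\qquad\|f(\tilde z,\theta)-\tilde F\|_{L^\infty}\le C\ell^{s+1}.\tag{4.5}$$

*Step 2: Linearization.* Let $\vartheta$ be the center of $Q$, and write $V=V_\vartheta$ and $L=L_\vartheta$. Both $z[\theta]$ and $\tilde z$ are within $C\ell^{1/2}$ of $z[\vartheta]$. Outside the set $\{|\phi[\vartheta]|\le C'\ell^{1/2}\}$, the function $\Phi(x,\cdot,\theta)$ therefore has the sign of $\phi[\vartheta]$ on the segment between them. There we have
$$|f(z[\theta],\theta)-f(\tilde z,\theta)-Vv|\le C\ell^{1/2}|v|.$$
On that set the left-hand side is at most $C|v|$, and the set has measure $O(\ell^{\kappa/2})$ by (2.3). Together with (4.5), this shows that $r=F-\tilde F-Vv$ satisfies

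$$\|r\|_{L^2}\le C\ell^{\kappa/4}\|v\|_{L^\infty}+C\ell^{s+1}\le C\ell^{s+\kappa/8}.\tag{4.6}$$

By (4.4), $-\Delta\tilde z=\tilde F+R_h(\mathcal IF-\tilde F)$. Hence $Lv=r+R_h(\tilde F-\mathcal IF)$, and

$$F=\tilde F+VL^{-1}R_h(\tilde F-\mathcal IF)+(I+VL^{-1})r\qquad\text{on }X.\tag{4.7}$$

The operators $V$, $L$ and $R_h$ do not depend on $\theta\in X$.

*Step 3: A new scheme.* Fix an integer $K'\ge(s+1)/a$, and put $\varepsilon=h^{4(K'+N)}$. Cover $\Omega$ by a grid of cubes of side $h^4$. Let $q$ run through the monomials of degree less than $K'$ in the normalized coordinates of one such cube, extended by zero. These are $O(h^{-4N})$ simple functions.

Every $\psi$ in the unit ball of $H^{K'}(\Omega)$ is within $Ch^{4K'}$ in $L^2$ of a combination $\sum c_qq$ with $\sum|c_q|\le Ch^{-4N}$. To see this, extend $\psi$ to $\mathbb R^N$ and project onto polynomials on each cube. Thus uniformly bounded functions $W$ satisfy

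$$\|W\|_{-K'}\le Ch^{4K'}+Ch^{-4N}\max_q\Big|\int_\Omega Wq\,dx\Big|.\tag{4.8}$$

Let $\eta\in(0,1]$. By Lemma 4.3(iii) and Proposition 3.4(e), each moment $\theta\mapsto\int_\Omega\tilde Fq\,dx$ is within $C\varepsilon$ of a sum of at most $Ch^{-N}\varepsilon^{-\eta}\le C\varepsilon^{-2}$ members of a fixed tame family. Apply Corollary 3.3(i), with accuracy $\varepsilon^3$, to all these summands and to the weights of $\mathcal I$ on $X$. We obtain a scheme $\mathcal I'$ on $X$ with at most
$$Ch^{-5NA}\varepsilon^{-(A+3)\eta}$$
cells. Here $h^{-5NA}\le\ell^{-\delta/4}$, and $\varepsilon$ is a power of $\ell$ that does not depend on $\eta$. We fix $\eta$ so small that the number of cells is at most $C\ell^{-\delta/2}$.

The scheme $\mathcal I'$ reproduces all moments of $\tilde F$ up to $C\varepsilon$. By (4.8),
$$\|\tilde F-\mathcal I'\tilde F\|_{-K'}\le Ch^{4K'}.$$
Lemma 4.3(ii) and Lemma 4.2, the latter with exponent $1/2$, now give
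$$\|R_h(\tilde F-\mathcal I'\tilde F)\|_{L^2}\le Ch^{K'}\le C\ell^{s+1}.$$
Since $\mathcal I'$ also reproduces the weights of $\mathcal I$ up to $\varepsilon$, we have $\|\mathcal IF-\mathcal I'\mathcal IF\|_{L^\infty}\le C\varepsilon$.

Apply $I-\mathcal I'$ to (4.7). The nodes of $\mathcal I'$ lie in $X$, so (4.6) holds at each of them. With Lemma 2.4, we obtain
$$\sup_X\|F-\mathcal I'F\|_{-K'}\le C\ell^{s+\kappa/8}.$$
Combining the schemes of all cells $X$ gives a scheme on $Q$ with at most $C\ell^{-\delta}$ cells. ☐

*Proof of Theorem 4.1.* Let $\eta>0$ and let $\varepsilon$ be small. Divide $\Theta$ into equal cubes of side $\ell\asymp\varepsilon^\eta$. Apply Proposition 4.4 to each of them with $s=2+1/\eta$ and $\delta=1$. This gives $O(\ell^{-m-1})$ cells in total. With $h=\ell^{1/K}$, Lemma 4.2 yields
$$\|R_h(F-\mathcal IF)\|_{L^2}\le Ch^{-K}\ell^{s-1}\le C\varepsilon .$$
For a fixed $i\ge K/\eta$, Lemma 4.3(i) gives $\|z^i-z[\theta]\|_{L^\infty}\le C\varepsilon$. By Lemma 4.3(iii), $z$ is therefore approximated with error $C\varepsilon$ by at most
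$$C\ell^{-m-1}h^{-N}\varepsilon^{-\eta}\le C\varepsilon^{-(m+N+2)\eta}$$
simple pieces. Since $\eta$ was arbitrary, $z$ is tame. So are $u$ and $\mu$, by (2.1) and Proposition 3.4. ☐

## 5 Higher-Order Updates and Error Estimates

Throughout this section, (A1)–(A4) hold and $\Theta$ is the cube of Theorem 4.1. Let $\mathcal Q\subset\mathbb R^{N+4+m}$ be a closed cube containing all points $(x,w[\theta](x),\theta)$. We consider the quantities of interest
$$J_j(\theta)=\int_\Omega j\big(x,w[\theta](x),\theta\big)\,dx,\qquad j\in C(\mathcal Q).$$
They include the cost of the local solution and all smooth moments of the state, control and multiplier. We first show that a single small set of solutions serves all of them.

**Theorem 5.1.** *For every $\eta>0$ there are $D$ and $K$ with the following property. For each $\varepsilon\in(0,1]$ there is a $D$-scheme $\mathcal I$ on $\Theta$, with at most $D\varepsilon^{-\eta}$ cells, such that*
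$$\sup_\Theta|J_j-\mathcal IJ_j|\le\varepsilon\,\|j\|_{C^K(\mathcal Q)}\qquad\text{for all }j\in C^K(\mathcal Q).$$

*Proof.* Put $n=N+4+m$, take $K\ge n+1$, and let $h=\varepsilon^{1/K}$. Every $j$ in the unit ball of $C^K(\mathcal Q)$ is within $C\varepsilon$ of a combination, with bounded coefficients, of $O(h^{-n})$ tensor-product B-splines $q$ of degree $K$ and mesh size $h$.

The functions $hq$ are simple and uniformly Lipschitz. By Theorem 4.1 and Proposition 3.4(b),(e), the functions $J_{hq}$ form a tame family. Apply Corollary 3.3(i) to them with exponent $\eta/4$ and accuracy $\varepsilon^2\le\varepsilon h^{n+1}$. The resulting scheme has error $O(\varepsilon)$ for every $j$ in the unit ball. It has $O(\varepsilon^{-nA/K-\eta/2})$ cells, so it remains to choose $K\ge2nA/\eta$. ☐

Thus $n$ reference solutions give the error $O(n^{-k})$ for any prescribed $k$. Each evaluation of $\mathcal IJ_j$ uses at most $D$ of them.

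For the next result, we regard $\mathcal J[\theta]:j\mapsto J_j(\theta)$ as an element of the dual space $C^K(\mathcal Q)^*$.

**Theorem 5.2.** *There is a set $E\subset\Theta$ of Hausdorff dimension at most $m-1$ with the following property. For every $\vartheta\in\Theta\setminus E$ and every $k$, there are $K$, $C$ and functionals $\mathcal J_\alpha\in C^K(\mathcal Q)^*$ such that*

$$\Big|J_j(\theta)-\sum_{|\alpha|\le k}\mathcal J_\alpha(j)\,(\theta-\vartheta)^\alpha\Big|\le C\|j\|_{C^K(\mathcal Q)}\,|\theta-\vartheta|^{k+1}\tag{5.1}$$

*for all $\theta\in\Theta$ and $j\in C^K(\mathcal Q)$.*

*Proof.* Fix $k$ and $\delta\in(0,1)$. Put $s=k+3/2$ and choose an integer $r\ge1+s/\delta$. Distances are measured in the maximum norm.

For $t=2^{-i}$, apply Theorem 5.1 with $\eta=\delta/s$ and $\varepsilon=t^s$. The scheme has $O(t^{-\delta})$ weights, which we extend by zero to $\Theta$. Let $Z_i$ be the set of points at which some weight fails to be regular in some coordinate direction. It contains $\partial\Theta$ and is a union of $O(t^{-\delta})$ simple sets with empty interior.

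Put $\rho=t^{1-\delta}$. By Theorem A.1(iv), the closed $2\rho$-neighborhood $U_i$ of $Z_i$ is covered by $O(t^{-\delta}\rho^{1-m})$ balls of radius $\rho$. Summation over $i$ shows that $\limsup_iU_i$ has Hausdorff dimension at most $m-1+\delta/(1-\delta)$.

Let $\vartheta\notin\limsup_iU_i$, and let $i$ be large. By Lemma 3.1(i), all pure derivatives of order $r$ of the weights are $O(\rho^{-r})$ on the cube of radius $t$ around $\vartheta$. Tensor-product interpolation therefore approximates each weight there with error $O(t^{r\delta})$. After summing over the weights, we obtain polynomials $P_i$ of fixed degree, with coefficients in $C^K(\mathcal Q)^*$, such that
$$\|\mathcal J[\theta]-P_i(\theta)\|\le C2^{-is}\qquad\text{for }|\theta-\vartheta|\le2^{-i}.$$

Write $P_i=\sum_\alpha a^i_\alpha(\theta-\vartheta)^\alpha$. Comparing $P_i$ with $P_{i+1}$ gives $\|a^{i+1}_\alpha-a^i_\alpha\|\le C2^{-i(s-|\alpha|)}$. For $|\alpha|<s$, the coefficients converge to limits $\mathcal J_\alpha$, with error $O(2^{-i(s-|\alpha|)})$. For $|\alpha|>s$, they are $O(2^{i(|\alpha|-s)})$. Choosing $2^{-i}\asymp|\theta-\vartheta|$ proves (5.1) near $\vartheta$, and hence on $\Theta$.

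As $\delta$ was arbitrary, the set $E_k$ of points at which (5.1) fails for every $K$ has dimension at most $m-1$. Take $E=\bigcup_kE_k$. ☐

The coefficients in (5.1) are distributions. To obtain an estimate in $L^\infty$, we follow the principle of [9, 10]: expand a smoothed quantity, and leave the positive part unexpanded.

Fix $\vartheta\in\Theta\setminus E$ and $k\ge1$, and write $t=|\theta-\vartheta|$. Apply Theorem 5.2, with order $k+1$, to the integrands $y\psi(x)$ and $p\psi(x)$. It gives $K$ and a polynomial $Z(\theta)$ of degree at most $k+1$ with

$$|\langle z[\theta]-Z(\theta),\psi\rangle|\le Ct^{k+2}\|\psi\|_{C^K(\bar\Omega)}.\tag{5.2}$$

Let $\Pi$ be the projection onto the Dirichlet eigenfunctions of $-\Delta$ with eigenvalues at most $\Lambda=t^{-1/(K+2)}$. Define

$$z^0=z[\vartheta],\qquad z^{i+1}=\Pi Z(\theta)+(I-\Pi)Sf(z^i,\theta).\tag{5.3}$$

Stop after $k(K+2)+1$ steps and insert the last iterate into (2.1). We call the resulting quadruple $\mathcal C_k^{\rm adj}(\theta)$ the *adjoint update of order $k$*.

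**Theorem 5.3.** *For every $\vartheta\in\Theta\setminus E$ and $k\ge1$,*
$$\|\mathcal C_k^{\rm adj}(\theta)-w[\theta]\|_{L^\infty(\Omega)^4}=O(|\theta-\vartheta|^{k+1})\qquad\text{as }\theta\to\vartheta .$$

*Proof.* Functions $\psi$ in the range of $\Pi$ satisfy $\|\psi\|_{C^K}\le C\Lambda^{K+1}\|\psi\|_{L^2}$ and $\|\psi\|_{H^2}\le C\Lambda\|\psi\|_{L^2}$. By (5.2) and duality,
$$\|\Pi(z[\theta]-Z(\theta))\|_{H^2}\le C\Lambda^{K+2}t^{k+2}=Ct^{k+1}.$$
The exact solution satisfies $z=\Pi z+(I-\Pi)Sf(z,\theta)$. Subtracting this from (5.3), we find for $v^i=z^i-z[\theta]$ that
$$\|v^{i+1}\|_{L^2}\le Ct^{k+1}+C\Lambda^{-1}\|v^i\|_{L^2},\qquad\|v^{i+1}\|_{H^2}\le Ct^{k+1}+C\|v^i\|_{L^2}.$$
Since $v^0=O(t)$, all iterates stay within $O(t)$ of $z[\theta]$ in $L^\infty$, so the modification (4.1) has no effect on them. After $k(K+2)$ steps the $L^2$ error is $O(t^{k+1})$. One more step gives this bound in $H^2\hookrightarrow L^\infty$. Finally, the formulas (2.1) are Lipschitz in $z$. ☐

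The number of Poisson solves in (5.3) is independent of $\theta$, although the number of eigenfunctions grows as $t\to0$. In contrast to repeated Newton steps, no linearized optimality system has to be solved once $Z$ is known.

**Remark 5.4.** If $d$ is affine in $y$, then $(\mathbf P(\theta))$ has a unique solution, and (A2) holds at every parameter. Suppose that (A1), (A3) and (A4) hold at each point of a given closed cube. By compactness, Theorems 4.1 and 5.1–5.3 then hold on that whole cube. For analytic data and $b$ independent of $x$, (A4) follows from Proposition 2.3.

## 6 An Example

We show that the dimension $m-1$ in Theorem 5.2 is sharp, and that the expansions do not hold in $L^\infty$. On the unit ball $\Omega$, consider

$$\text{Minimize }\ \tfrac12\|y\|_{L^2}^2+\tfrac12\|u\|_{L^2}^2\quad\text{s.t.}\quad-\Delta y+y^3=u,\quad y|_\Gamma=0,\quad u+y\ge\theta_1-|x|^2 .$$

At $\theta_0=0$, the solution is $w=0$ and $\phi_0=-|x|^2$. Assumptions (A1)–(A4) hold.

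For $\theta_1\le0$, the cost of the solution is zero. For small $\theta_1>0$, feasibility bounds it from below by
$$\tfrac14\|(\theta_1-|x|^2)^+\|_{L^2}^2=c_N\theta_1^{2+N/2},\qquad c_N>0.$$
Hence the cost has no expansion (5.1) with $k=3$ at any point of $\Theta\cap\{\theta_1=0\}$. The exceptional set has dimension exactly $m-1$.

Next, (2.2) reads $L_{\theta_0}z=(-y^3,-3y^2p)+(1,1)\,\phi^+$. For $|\theta|\le\rho$, the function $\phi[\theta]^+$ is supported in $\{|x|^2\le C\rho\}$. By Lemma 2.4, the Lipschitz constants of $y[\cdot]$ and $p[\cdot]$ in $L^\infty$ are $O(\rho^{N/4})$ on this parameter set. For small $\rho$ they are at most $1/8$, so all difference quotients of $\phi$ in $\theta_1$ are at least $3/4$.

Let $|\vartheta|<\rho$ and $\vartheta_1>0$. Then $\phi[\vartheta]$ is positive at the origin and negative on $\Gamma$, so it has a zero $x$. At this point, the difference quotients of $u=p+\phi^+$ in $\theta_1$ are at most $1/8$ from the left and at least $5/8$ from the right. As the controls are continuous in $x$, there is no first-order Taylor expansion of $u$ in $L^\infty$ at any such $\vartheta$. Nevertheless, Theorem 5.3 provides updates of every order at almost all of these parameters.

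## 7 Concluding Remarks

Under (A1)–(A4), the inequality constraint does not limit the order to which perturbed solutions can be recovered. The solution has explicit approximations of every algebraic order on a full parameter neighborhood, including the parameters at which the active set changes its topology. Sensitivities of every order exist in the weak sense (5.1) outside a set of codimension at least one.

These are existence results, and we have not estimated the work needed to find the cells and nodes. The constants depend on the order, on $m$ and on the data. In particular, no uniformity in the Lavrentiev parameter is claimed. The expansions hold at individual parameters and do not assert smoothness on an open set.

Assumption (A4) entered only through (2.3), so the results remain valid whenever that estimate holds with some $\kappa>0$. We do not know whether it can be omitted for general $C^\infty$ data.

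## A Auxiliary Results

Assertions (i) and (ii) below can be found in [3]. Assertion (iii) is cylindrical decomposition in fixed dimension [3, 6]. For (iv), see [21, Chapter 5].

**Theorem A.1.**

*(i) (Tarski–Seidenberg) A subset of a fixed cube that is defined from $D$-simple sets by a first-order formula of fixed length is $D'$-simple. The constant $D'$ does not depend on the real coefficients involved.*

*(ii) A $D$-simple subset of $\mathbb R$ consists of at most $C(D)$ points and intervals. For each $r$, a semialgebraic function of one variable is $C^r$ outside a finite set.*

*(iii) There are $A_0=A_0(n)$ and $D'=D'(n,D)$ with the following property. Given $D$-simple sets $X,X_1,\dots,X_M\subset\mathbb R^n$, the set $X$ has a partition into at most $D'M^{A_0}$ $D'$-simple sets, each contained in or disjoint from every $X_i$. Each of them is a graph $\{t=\tau(x')\}$ or a band $\{\tau(x')<t<\tau'(x')\}$ over a subset of $\mathbb R^{n-1}$.*

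*(iv) For $0<\rho\le1$, a $D$-simple subset of $\mathbb R^n$ with empty interior can be covered by $C(n,D)\rho^{1-n}$ balls of radius $\rho$.*

**Theorem A.2.** *Let $j\ge1$ be an integer and $0\le r\le1$. Suppose that $v\in H^2(B_1)$, $|v|\le1$ and $|\Delta v|\le(|x|+r)^{j-1/2}$. Then there is a polynomial $P$ of degree at most $j+1$, with coefficients bounded by $C=C(j,N)$, such that*
$$|v-P|\le C(|x|+r)^{j+3/2}\quad\text{in }B_1 .$$

For $r=0$, this is the classical pointwise Schauder estimate, see [12]. For $r>0$, subtract the Newtonian potential of $1_{B_r}\Delta v$, using the kernel $\frac1{2\pi}\log(|x|/r)$ if $N=2$. This potential is bounded by
$$Cr^{j+3/2}\big(1+\log(1+|x|/r)\big)\le C(|x|+r)^{j+3/2},$$
and the case $r=0$ applies to the difference.
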